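# Limits of Straight-Through Gradients for Stochastic Birth–Death Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long straight-through gradients can follow noise-induced switching in a bistable birth–death process with constant total propensity and large system size $\Omega$. The expected propensity straight-through (PST) gradient differentiates the wrong barrier, and it stops accumulating the switching signal after a time of order $\Omega$. In an explicit example it has the wrong sign, and the true parameter repels training. We compute the corresponding barrier for every $C^1$ backward rule that weights the probability derivative according to the current probabilities and event and is exact for the one-step mean. Recovering the true barrier forces a rule given by the Langevin function, which also fails at times of order $\Omega$. A size-dependent version has vanishing relative bias up to any horizon $o(\Omega^2)$. This exponent is optimal for $C^3$ propensities. On horizons much longer than $\Omega^2$, every sequence of continuous rules with weights bounded above and away from zero fails on a generic switch. This includes Gumbel-Softmax at bounded temperatures. All results concern expected gradients.

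## Introduction

Many discrete stochastic systems have two long-lived states and move between them only through rare fluctuations. The switching rate is exponentially small in the system size, so its response to a parameter is governed by the height of a barrier. Fitting or designing such a system by gradient descent requires the derivative of that barrier.

Straight-through methods keep the simulation exact and replace the derivative of each reaction choice by a surrogate (1–5). Vilar and Saiz introduced the PST rule, which uses the derivative of the normalized propensities (1). They proved that it is exact for the one-step mean, that its error at one event is $O(1/\Omega)$ for slowly varying continuation values, and that exact mean matches are stationary under its updates. They left open what the local errors add up to.

Earlier improvements of straight-through rules address a single random variable. DARN and ReinMax are exact for quadratic objectives (6, 7), as is the zero-temperature limit of the binary Gumbel-Softmax straight-through (GS-ST) rule (8). He and Wu construct weights that are exact for polynomials of prescribed degree, and note that for common discrete laws no weight is exact for all differentiable objectives (9). Along trajectories, Burger et al. write the GS-ST gradient as a random linear recursion and study its variance (4). Rare-event sensitivities have also been studied in their own right (10). To our knowledge, no earlier work identifies the barrier that a straight-through rule differentiates or the longest horizon that such a rule can reach.

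Two classical ideas guide the analysis. First, the usual diffusion approximation of a birth–death process has the wrong barrier, and a modified diffusion coefficient repairs it (11, 12). We find a similar defect in the backward pass, even though the forward process is exact. Second, cumulative probabilities and discrete gradients of a birth–death process evolve under a dual birth–death operator (13, 14). We show that a straight-through rule perturbs this operator and adds a small potential. The perturbation changes the barrier, and the potential limits the memory.

For one-dimensional switches with constant total propensity, this gives sharp limits. Among fixed $C^1$ rules that preserve the one-step mean, the best rule is accurate precisely on horizons $o(\Omega)$. Among size-dependent rules with continuous, bounded, uniformly positive weights, the optimal horizon exponent for $C^3$ switches is two. Both horizons are negligible compared with the switching time.

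## Results

### A bistable switch and its backward rules

The state is $x\in\{0,\dots,\Omega\}$, with $\varepsilon=1/\Omega$ and $z=\varepsilon x$. Events occur at rate $\Omega$. Each moves the state up or down by one, with probabilities

$$p=\frac{1+m(z)}2,\qquad q=\frac{1-m(z)}2.$$

Moves that would leave the range are discarded. Event times depend on neither the state nor the parameter, so they carry no derivative.

We call $m\in C^3[0,1]$ a *switch* if $|m|<1$ and $m$ has exactly three zeros, $0<z_1<z_*<z_2<1$, with

$$m'(z_1)<0,\qquad \kappa:=m'(z_*)>0,\qquad m'(z_2)<0.$$

The points $z_1,z_2$ are the wells and $z_*$ is the saddle. The parameter enters through $m+\theta\xi$, with $\xi\in C^1[0,1]$, and we differentiate at $\theta=0$. The initial law is held fixed when differentiating.

A *rule* assigns the derivative $c_\pm(m)\,dp$ to the indicator of an upward event, where the sign records the realized event. The surrogate derivative $D$ of the state starts at zero. At each retained move it is updated by

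$$D\leftarrow D+c_\pm(m)\,(\xi+\varepsilon m'D),$$

with coefficients evaluated before the move. Discarded moves leave $D$ unchanged. For a readout $f\in C^2[0,1]$, the exact and expected surrogate gradients are

$$g(t)=\partial_\theta\,\mathbb E f(\varepsilon X_t),\qquad G(t)=\varepsilon\,\mathbb E[f'(\varepsilon X_t)D_t].$$

The *weights* of the rule are $u=pc_+$ and $v=qc_-$, regarded as functions of $m\in(-1,1)$. The rule is exact for the one-step mean when $u+v=1$. We then call it *consistent* and describe it by the single function $w=u-v$. PST has $c_\pm=1$, so $w(s)=s$. Exactness for quadratics, as in DARN and ReinMax, means $w=0$.

### Each consistent rule differentiates its own barrier

Let $\rho$ be the stationary law, and let $x_1,x_*,x_2$ be the integer parts of $\Omega z_1,\Omega z_*,\Omega z_2$. In the *switching experiment*, $X_0$ has law $\rho$ conditioned on $L=\{x\le x_*\}$. The readout is nondecreasing from $0$ to $1$, and $f'$ has compact support in $(z_*,z_2)$. It therefore records passage over the barrier.

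The true barrier and the switching-rate scale are

$$S=-2\int_{z_1}^{z_*}\operatorname{artanh}m\,dz,\qquad k=\frac{\Omega}{2\rho(L)H}\asymp e^{-\Omega S},\qquad H=\sum_{y=x_1}^{x_2}\frac1{\rho(y)}.$$

For a consistent rule define

$$F_w(s)=\exp\int_0^s\frac{2(r-w(r))}{1-r^2}\,dr,\qquad \Psi_w(s)=sF_w(s),\qquad S_w=-2\int_{z_1}^{z_*}\Psi_w(m)\,dz.$$

Both barrier integrands vanish at the endpoints, so the barrier sensitivities are

$$I=-\partial_\theta S=2\int_{z_1}^{z_*}\frac{\xi}{1-m^2}\,dz,\qquad I_w=-\partial_\theta S_w=2\int_{z_1}^{z_*}\Psi_w'(m)\,\xi\,dz.$$

A *horizon* is a sequence $T=T_\Omega\ge\log^2\Omega$ with $\log T=o(\Omega)$. Write $\varphi(s)=(e^s-1)/s$, with $\varphi(0)=1$.

**Theorem 1.** *Fix a switch, a consistent rule $w\in C^1(-1,1)$, and a horizon $T$. In the switching experiment, uniformly for $\log^2\Omega\le t\le T$,*

$$g(t)=k\Omega t\,[I+o(1)],\qquad G(t)=k\Omega t\,\varphi(\Lambda t)\,[I_w+o(1)].$$

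*The number $\Lambda$ depends only on $\Omega$, $m$, and the rule, and*

$$\Omega\Lambda\to-\gamma_w,\qquad \gamma_w=\kappa^2w'(0)+m''(z_*)\,w(0).$$

The proof is in SI Appendix, Sections S1–S4. For PST, $\Psi_w(s)=s$. Thus PST differentiates the deterministic potential barrier $-2\int m\,dz$ in place of $S$. It also has $\gamma_w=\kappa^2$, so its gradient saturates after a time of order $\Omega/\kappa^2$ while the exact gradient keeps growing.

Quadratic exactness makes the barrier error larger. For $w=0$ we have $\Psi_w(s)=s/(1-s^2)$, and $\Psi_w'$ exceeds the correct weight by $2s^2/(1-s^2)^2$. PST falls short by $s^2/(1-s^2)$. For positive $\xi$, the error $|I_w-I|$ of DARN and ReinMax is therefore more than twice that of PST.

### PST misses the equilibrium shift between the wells

At equilibrium, a parameter moves each well and also transfers probability between them. Put $\omega_1=\rho(L)$, $\omega_2=1-\omega_1$, and $\partial_\theta z_i=-\xi(z_i)/m'(z_i)$.

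**Theorem 2.** *Fix a switch, any $f\in C^2$, and a consistent $C^1$ rule with $\gamma_w>0$, such as PST. Let $X_0\sim\rho$. Uniformly for $\log^2\Omega\le t\le\infty$,*

$$G(t)=\sum_{i=1}^2\omega_if'(z_i)\,\partial_\theta z_i+o(1),$$

*whereas*

$$g(\infty)=2\Omega\,\omega_1\omega_2\,[f(z_2)-f(z_1)]\int_{z_1}^{z_2}\frac{\xi}{1-m^2}\,dz+o(\Omega).$$

The proof is in Section S5. The surrogate sees only the displacement of the wells, however many times the trajectories switch.

### A switch whose true parameter repels PST

Take

$$m(z)=\tfrac45\cos3\pi z,\qquad \xi=m^2-\tfrac9{25}.$$

The zeros are $1/6$, $1/2$, and $5/6$, and $|m'|=12\pi/5$ at each. Between consecutive zeros, $m^2$ has average $8/25$ and $1/(1-m^2)$ has average $5/3$. Hence $I=2/45$, while PST has $I_w=-2/75$. Theorem 1 gives

$$\frac{G(t)}{g(t)}=-\left[\tfrac35+o(1)\right]\varphi(\Lambda t).$$

The sign is wrong throughout the time range of that theorem.

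Now take $f(z)=z$ at equilibrium. The symmetry $m(1-z)=-m(z)$ gives $\omega_i\to1/2$, and Theorem 2 gives

$$g(\infty)\sim\frac{2\Omega}{135},\qquad G(\infty)\to-\frac3{20\pi}.$$

Let $M(\theta)$ be the stationary mean, and fit the attainable target $M(0)$ by least squares. The population PST flow is $\dot\theta=-G(\infty;\theta)\,[M(\theta)-M(0)]$. Its linear growth rate at $\theta=0$ is $-G(\infty)g(\infty)\sim\Omega/(450\pi)$. An exact mean match is stationary, as proved in Ref. (1), but it can be unstable for every large $\Omega$.

### The best fixed rule is given by the Langevin function

For the switching experiment with $I\ne0$, define

$$\operatorname{err}(T)=\sup_{\log^2\Omega\le t\le T}\left|\frac{G(t)}{g(t)}-1\right|.$$

A rule is *accurate up to $T$* on a switch if $\operatorname{err}(T)\to0$ for every $\xi$ with $I\neq0$. Let

$$w_{\rm L}(s)=\coth y-\frac1y,\qquad y=2\operatorname{artanh}s,\qquad w_{\rm L}(0)=0.$$

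This is the Langevin function of the log-odds $y=\log(p/q)$.

**Theorem 3.** *On any switch, a fixed consistent $C^1$ rule is accurate up to a horizon $T$ if and only if $w=w_{\rm L}$ on $m([z_1,z_*])$ and $T=o(\Omega)$.*

The proof is in Section S6. The correction multiplies the PST derivative by the scalar $(1\pm w_{\rm L})/(1\pm m)$ and needs no further simulation. Its failure at times of order $\Omega$ is forced: a correct barrier requires $w(0)=0$ and $w'(0)=2/3$, which gives $\gamma_w=2\kappa^2/3>0$.

### The optimal horizon exponent is two

The barrier depends on the rule along the whole climb, whereas the memory depends on it only near the saddle. A size-dependent rule can treat these regions separately. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The *windowed Langevin rule* is

$$w_\Omega(s)=\chi(\Omega^{1/4}|s|)\,w_{\rm L}(s).$$

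**Theorem 4.** *(a) On every switch, for $I\ne0$ and uniformly for $\log^2\Omega\le t\le T$, the windowed Langevin rule satisfies*

$$\frac{G(t)}{g(t)}=[1+o(1)]\,\varphi(\Lambda t),\qquad \Omega^2\Lambda\to\frac{m'''(z_*)}3,$$

*in the switching experiment. It is therefore accurate up to every horizon $T=o(\Omega^2)$.*

*(b) Let $(u_\Omega,v_\Omega)$ be any sequence of rules, consistent or not. Assume that the weights are continuous and, on each compact subset of $(-1,1)$, lie between positive constants independent of $\Omega$. Fix a switch, a switching readout $f$, and a nonzero $\xi\ge0$ with compact support in $(z_1,z_*)$. Let $\mathcal M$ be the $C^3$-open set of switches for which the support conditions on $f'$ and $\xi$ hold. If a horizon satisfies $T/\Omega^2\to\infty$, then*

$$\limsup_{\Omega\to\infty}\operatorname{err}(T)\ge1$$

*for a residual, and hence dense, set of switches in $\mathcal M$. If $T$ grows faster than every power of $\Omega$, the same holds in $\mathcal M\cap C^\infty$ with the $C^\infty$ topology.*

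The proof is in Sections S6 and S7. A relative error of one is what the zero estimator achieves. Part (b) covers PST, DARN, ReinMax, the rule in part (a), and GS-ST with any bounded sequence of temperatures.

## Discussion

These results are compatible with the local bound of Ref. (1), which assumes a slowly varying continuation value. During the climb, the probability of reaching the other well before returning changes by a factor close to $q/p$ at each jump. Its curvature is then comparable to its slope, however large the system is. The Langevin rule is the consistent rule that is exact for this locally exponential function. It plays the role in the backward pass that the modified diffusion coefficient of Ref. (11) plays in the forward model.

The negative results hold for every ensemble size, because averaging does not remove bias. The positive results control bias only. We claim no variance bound, and sampling the rare transitions remains a separate problem.

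The constructions are proved for one-dimensional chains with unit jumps and constant total propensity. The exponent two is sharp for $C^3$ switches. For $C^\infty$ switches we exclude superpolynomial horizons but do not determine the optimal exponent. The lower bound does not cover methods with likelihood-ratio terms, history-dependent weights, or propensity evaluations at neighboring states.

## Materials and Methods

### Conventions and standard tools

Functions of $z$ evaluated at a lattice site $x$ are understood at $z=\varepsilon x$. Positive constants $c,C$ may depend on the fixed data but not on $\Omega$ or $t$, and $a\asymp b$ means $cb\le a\le Cb$. Estimates are for sufficiently large $\Omega$.

We use two standard facts about finite reversible chains (15, 16). First, give the edge $xy$ the resistance $1/[\mu(x)\,\mathrm{rate}(x,y)]$, where $\mu$ is a reversible measure. Hitting probabilities on a path are then ratios of resistances. Starting from $y$, the expected time spent at $y$ before hitting a set is $\mu(y)$ times the effective resistance to that set. Second, for an irreducible chain with invariant law $\nu$ and hitting times $\tau_x$,

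$$P_s(x,x)\ge\nu(x),\qquad \int_0^\infty\left[\frac{P_s(x,x)}{\nu(x)}-1\right]ds=\mathbb E_\nu\tau_x.$$

### Randomized rules

If the multipliers use fresh randomness at each event, $G$ depends only on their means conditional on the state and the event, because the recursion for $D$ is linear. For GS-ST at temperature $T_{\rm GS}$, let $\psi$ be the logistic density and $\ell=\log(p/q)$. Integrating over the logistic noise gives

$$u=\frac1{pq}\int_0^\infty\psi(r)\,\psi(\ell-T_{\rm GS}r)\,dr,\qquad v=\frac1{pq}\int_0^\infty\psi(r)\,\psi(\ell+T_{\rm GS}r)\,dr.$$

These weights are positive and jointly continuous for $0<p<1$ and $T_{\rm GS}\ge0$. They therefore meet the assumptions of Theorem 4(b) at bounded temperatures.

# SI Appendix

## Supplementary Theory

Sections S1–S4 allow any sequence of consistent rules that is uniformly Lipschitz on the range of $m$ and converges uniformly there to a limit $w$. This includes fixed $C^1$ rules and the windowed rule. We suppress the dependence of the weights on $\Omega$.

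### S1. Evolution of the surrogate and exact sensitivities

Let $\rho_t$ be the law of $X_t$, and put $j_t(x)=\mathbb E[D_t;X_t=x]$. Set $\alpha=p+\varepsilon m'u$ and $\beta=q+\varepsilon m'v$. The update for $D$ gives

$$\partial_tj_t=Aj_t+\Omega\sigma_t,\qquad j_0=0,\qquad G(t)=\varepsilon\sum_xf'(z)\,j_t(x),\tag{S1}$$

where

$$\begin{aligned}(Aj)(x)&=\Omega\,[\alpha(x-1)j(x-1)+\beta(x+1)j(x+1)-j(x)],\\ \sigma_t(x)&=(u\xi\rho_t)(x-1)+(v\xi\rho_t)(x+1).\end{aligned}\tag{S2}$$

At the two ends, the out-of-range term of $\sigma_t$ is dropped. The out-of-range term in the bracket defining $A$ is replaced by $qj$ at the left end and by $pj$ at the right end.

Write $A=B+U$, where $U$ is diagonal, equals the row sum of $A$ at interior sites, and vanishes at the ends. Then $B$ generates a birth–death chain with rates $\asymp\Omega$. It is killed only at the ends, at rates $\Omega(|m|+O(\varepsilon))$. Substituting $u=(1+w)/2$ and $v=(1-w)/2$ gives

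$$\begin{aligned}U(x)={}&\frac{m'(z+\varepsilon)+m'(z-\varepsilon)}2-\frac{m(z+\varepsilon)-m(z-\varepsilon)}{2\varepsilon}\\&-\frac{[m'w(m)](z+\varepsilon)-[m'w(m)](z-\varepsilon)}2.\end{aligned}\tag{S3}$$

The first line is $\varepsilon^2m'''(z)/3+o(\varepsilon^2)$, uniformly in $z$. The second is $O(\varepsilon)$.

A reversible measure $\mu$ for $B$ satisfies $\mu(x)\beta(x+1)=\mu(x+1)\alpha(x)$. Since $\rho(x)p(x)=\rho(x+1)q(x+1)$,

$$\frac{(\mu\rho)(x+1)}{(\mu\rho)(x)}=\frac{(\beta/q)(x+1)}{(\alpha/p)(x)}=1+\varepsilon m'\,\frac{2(m-w)}{1-m^2}+O(\varepsilon^2).$$

Summing logarithms and choosing the normalization of $\mu$ gives, uniformly,

$$\mu\rho=F_w(m)+o(1).\tag{S4}$$

Let $\sigma$ be the source with $\rho_t$ replaced by $\rho$. At interior sites, detailed balance gives

$$\sigma=\rho\,[R\xi+O(\varepsilon)],\qquad R=\frac{qu}p+\frac{pv}q=1+\frac{2m(m-w)}{1-m^2},\qquad F_wR=\Psi_w'.\tag{S5}$$

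For the exact gradient, put $J_t(x)=\partial_\theta\mathbb P(X_t>x)$ for $0\le x<\Omega$, with $J_t(-1)=J_t(\Omega)=0$. The probability current across $(x,x+1)$ is $\Omega[(p\rho_t)(x)-(q\rho_t)(x+1)]$. Differentiating it gives

$$\partial_tJ_t(x)=\Omega p(x)[J_t(x-1)-J_t(x)]+\Omega q(x+1)[J_t(x+1)-J_t(x)]+\Omega\sigma_t^*(x),\tag{S6}$$

with

$$\sigma_t^*(x)=\tfrac12[(\xi\rho_t)(x)+(\xi\rho_t)(x+1)],\qquad g(t)=\sum_x[f(z+\varepsilon)-f(z)]\,J_t(x).$$

The operator in Eq. (S6) is the classical dual generator (13). It has the same form as $A$, with $U=0$ and $\mu=1/(2p\rho)$. Its stationary source satisfies

$$\mu\sigma^*=\frac{\xi}{1-m^2}+O(\varepsilon).\tag{S7}$$

### S2. Estimates for the forward chain

Detailed balance gives

$$\rho(x)\asymp\rho(0)\exp\left(2\Omega\int_0^z\operatorname{artanh}m\right).$$

The sites $x_1,x_*,x_2$ divide the lattice into four intervals, each with a well at one end. Let $\Delta(y)$ be the distance from $\varepsilon y$ to the zeros of $m$, so that $|m|\asymp\Delta$. On each corresponding interval of $[0,1]$, this distance is concave. Its integral over a subinterval of length $l$ is at least $l^2/4$, and at least $l/2$ times its value at either endpoint.

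Consequently, if $y,y'$ lie in the same interval and $y'$ is $i$ sites farther from the well, then

$$\frac{\rho(y')}{\rho(y)}\le C\exp\{-ci\,[\Delta(y)+i\varepsilon]\}.\tag{S8}$$

Within $\sqrt\Omega$ sites of any zero, $\rho$ varies by a bounded factor. Combining this with Eq. (S8) gives

$$H\asymp\frac{\sqrt\Omega}{\rho(x_*)},\qquad k\asymp\frac{\sqrt\Omega\,\rho(x_*)}{\rho(L)}\asymp e^{-\Omega S},\qquad \sum_x\rho(x)\min_{i=1,2}|z-z_i|^2\le C\varepsilon.\tag{S9}$$

In the switching experiment, reversibility gives

$$\rho_s(y)=\frac{\rho(y)\,\vartheta_s(y)}{\rho(L)},\qquad \vartheta_s(y)=\mathbb P_y(X_s\in L).$$

**Lemma S1.** *Fix a small $\eta>0$ and a horizon $T$. Uniformly for $s\le T$:*

1. *$\vartheta_s(y)\to1$ uniformly for $z_1\le\varepsilon y\le z_*-\eta$.*
2. *$\rho(y)\vartheta_s(y)\le C\rho(x_*)$ for $x_*\le y\le\Omega(z_2-\eta)$.*
3. *$\rho(y)\vartheta_s(y)\le(1+\Omega T)\rho(x_*)$ for all $y\ge x_*$.*

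*Proof.* Let $\tau$ be the hitting time of $x_*$. The stationary chain starts there with probability $\rho(x_*)$ and enters it at mean rate $\Omega\rho(x_*)$. Hence

$$\rho(y)\,\mathbb P_y(\tau\le s)\le(1+\Omega s)\rho(x_*).\tag{S10}$$

This proves part 3. With Eq. (S8) and $\log T=o(\Omega)$, it also proves part 1.

For part 2, use $\vartheta_s(y)\le\mathbb P_y(\tau<\tau_{x_2})+\mathbb P_{x_2}(\tau\le s)$. The resistance formula and Eq. (S8) give

$$\mathbb P_y(\tau<\tau_{x_2})\le C\,\frac{\sum_{y\le y'<x_2}\rho(y')^{-1}}{\sum_{x_*\le y'<x_2}\rho(y')^{-1}}\le C\,\frac{\sqrt\Omega/\rho(y)}{\sqrt\Omega/\rho(x_*)}.$$

By Eq. (S10), the other term multiplied by $\rho(y)$ is at most $(1+\Omega T)\rho(x_*)\rho(y)/\rho(x_2)=o(\rho(x_*))$. ∎

### S3. The leading mode

In this section, $A=B+U$ is either operator of Section S1. In both cases $|U|\le C\varepsilon$, and $\mu\rho$ converges uniformly to a positive continuous function equal to one at $z_*$. Inner products and norms are those of $\ell^2(\mu)$, in which $A$ is self-adjoint.

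Let $\Lambda$ be the largest eigenvalue and $h$ its positive eigenvector, with $h(x_*)=1$. The Doob transform $\hat A=h^{-1}(A-\Lambda)h$ generates a birth–death chain with transition kernel $\hat P_s$ and invariant law $\nu=\mu h^2/\|h\|^2$. Writing $Q_s(x,y)=\hat P_s(x,y)/\nu(y)$, we have

$$e^{sA}(x,y)=e^{\Lambda s}\,\frac{h(x)}{h(y)}\,\hat P_s(x,y)=e^{\Lambda s}\,\frac{h(x)h(y)\mu(y)}{\|h\|^2}\,Q_s(x,y).\tag{S11}$$

**Lemma S2.**

1. *$|\Lambda|\le C\varepsilon$, and every other eigenvalue is at most $-c/\log\Omega$.*
2. *$h\le2$. Locally uniformly, $h\to1$ on $(z_1,z_2)$ and $h\to0$ outside $[z_1,z_2]$. Moreover, $\|h\|^2\sim H$, and $\mu h\le C\Omega/\rho(x_2)$ at sites $y\ge x_2$.*
3. *Up to an error $O(e^{-c\Omega^{1/3}})$, $\Lambda$ is a weighted average of $U$ over $|z-z_*|\le\Omega^{-1/3}$.*
4. *For $y\le x_*\le x$, $\int_0^\infty|Q_s(x,y)-1|\,ds\le C\log\Omega$.*

*Proof.* Represent killing by an extra edge at each end. For the $B$-chain, an edge adjacent to $y$ has resistance $\asymp\varepsilon\rho(y)$. A superscript $\circ$ denotes deletion of row and column $x_*$.

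*Trace bound.* From $y$, follow its interval away from the well until reaching $x_*$ or crossing a killing edge. The resistance of this path bounds the effective resistance. By Eq. (S8),

$$(-B^\circ)^{-1}(y,y)\le C\varepsilon\sum_{i\ge0}e^{-ci[\Delta(y)+i\varepsilon]}\le\frac{C\varepsilon}{\Delta(y)+\sqrt\varepsilon}.$$

Summing over $y$ gives $\operatorname{tr}(-B^\circ)^{-1}\le C\log\Omega$. Every eigenvalue of $B^\circ$ is therefore at most $-c/\log\Omega$. The same holds for $A^\circ$, because $U=O(\varepsilon)$. Cauchy interlacing gives the second assertion of part 1.

*Approximate eigenvector.* Let $h_0(y)$ be the probability that the $B$-chain reaches $x_*$ before being killed. For $y\le x_*$, it is the fraction of the total resistance left of $x_*$ that lies left of $y$. By Eq. (S8), this resistance concentrates near $x_1$. The right side is treated in the same way.

Thus $h_0$ has the limits stated for $h$ in part 2. On the outer interval adjacent to $x_i$, it satisfies

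$$h_0(y)\le C\Omega\,\frac{\rho(y)}{\rho(x_i)},\qquad \mu h_0\le\frac{C\Omega}{\rho(x_i)}.$$

These bounds and Eq. (S8) show that $\mu h_0^2$ has mass asymptotic to $H$. All but a fraction $O(e^{-c\Omega^{1/3}})$ of it lies in $|z-z_*|\le\Omega^{-1/3}$.

We have $Bh_0=0$ away from $x_*$. The quantity $\mathcal C=-\mu(x_*)(Bh_0)(x_*)$ is the sum of the reciprocals of the total left and right resistances, so

$$0\le\mathcal C\le C\Omega\,[\rho(x_1)^{-1}+\rho(x_2)^{-1}]\le e^{-c\Omega}H.$$

The Rayleigh quotient of $h_0$ gives $\Lambda\ge-C\varepsilon$. Since $B$ is negative semidefinite, $\Lambda\le C\varepsilon$. This completes part 1.

*Hitting times.* Since $\Lambda-U=O(\varepsilon)$, each eigenvalue of $\Lambda-A^\circ$ is at least half the corresponding eigenvalue of $-B^\circ$. Let $\tau$ be the hitting time of $x_*$ for the transformed chain. The expected time spent at a site before $\tau$ is largest when the chain starts at that site. Therefore

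$$\max_x\hat{\mathbb E}_x\tau\le\operatorname{tr}(-\hat A^\circ)^{-1}=\operatorname{tr}(\Lambda-A^\circ)^{-1}\le C\log\Omega.\tag{S12}$$

The ratio $r=h_0/h$ satisfies $r(x_*)=1$ and $\hat Ar=(U-\Lambda)r$ elsewhere. Dynkin's formula and Eq. (S12) give $\|r-1\|_\infty\le C\varepsilon\log\Omega\,\|r\|_\infty$. Hence $h=h_0[1+O(\varepsilon\log\Omega)]$ uniformly, which proves part 2. Part 3 follows from

$$\Lambda\langle h_0,h\rangle=\langle Ah_0,h\rangle=\langle Uh_0,h\rangle-\mathcal C.$$

*Relaxation across the saddle.* Put $a(s)=Q_s(x_*,x_*)$ for $s\ge0$ and $a(s)=0$ for $s<0$. Every path from $x$ to $y$ passes through $x_*$. Applying the strong Markov property, then reversibility, and then the strong Markov property again gives

$$Q_s(x,y)=\hat{\mathbb E}\,a(s-\tau'-\tau''),$$

where $\tau',\tau''$ are independent hitting times of $x_*$ from $x$ and $y$. The return-probability identity in Materials and Methods now gives

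$$\int_0^\infty|Q_s(x,y)-1|\,ds\le\hat{\mathbb E}_x\tau+\hat{\mathbb E}_y\tau+\hat{\mathbb E}_\nu\tau.$$

Equation (S12) proves part 4. ∎

### S4. The switching gradient

Choose $\eta>0$ so that $f'$ is supported in $[z_*+3\eta,z_2-3\eta]$. The following estimates are uniform for $z\in[z_*,z_2-2\eta]$ and $\log^2\Omega\le t\le T$. Equation (S1) gives

$$j_t(x)=\Omega\int_0^t\sum_ye^{sA}(x,y)\,\sigma_{t-s}(y)\,ds.\tag{S13}$$

Put $\mathcal E=\int_0^te^{\Lambda s}ds=t\varphi(\Lambda t)$. For either sign of $\Lambda$,

$$\sup_{s\le t}e^{\Lambda s}\le\mathcal E\,(t^{-1}+|\Lambda|)=o(\mathcal E/\log\Omega).\tag{S14}$$

We split the sum in Eq. (S13) into three parts.

*Sources with $y\le x_*$.* The quantity $\rho(L)\mu\sigma_s$ is uniformly bounded. By Eqs. (S4)–(S5) and Lemma S1(1), it converges to $\Psi_w'(m)\xi$, locally uniformly on $(z_1,z_*)$ and uniformly for $s\le T$.

Insert Eq. (S11) and replace $Q_s$ by one. By Lemma S2(4) and Eq. (S14), the error is at most

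$$\frac{C\Omega^2}{\rho(L)H}\,\log\Omega\,\sup_{s\le t}e^{\Lambda s}=o(k\Omega\mathcal E).$$

Lemma S2(2) and bounded convergence of the remaining Riemann sum give the contribution

$$\frac{\Omega^2\mathcal E}{\rho(L)H}\left[\int_{z_1}^{z_*}\Psi_w'(m)\,\xi\,dz+o(1)\right]=k\Omega\mathcal E\,[I_w+o(1)].$$

*Sources with $x_*<y\le\Omega(z_2-\eta)$.* Here $h(y)\asymp1$, so the kernel sums to at most $Ce^{\Lambda s}$. Lemma S1(2), applied with $\eta/2$, gives $|\sigma_s|\le C\rho(x_*)/\rho(L)$. By Eq. (S9), the contribution is $O(k\sqrt\Omega\,\mathcal E)$.

*Sources with $y>\Omega(z_2-\eta)$.* Reversibility gives $\hat P_s(x,y)\le\nu(y)/\nu(x)$. Equation (S8) and Lemma S2(2) then give

$$e^{sA}(x,y)\le e^{\Lambda s}\,\frac{\mu(y)h(y)}{\mu(x)h(x)}\le e^{\Lambda s-c\Omega}.$$

By Lemma S1(3) and $\log T=o(\Omega)$, the contribution is $o(k\Omega\mathcal E)$.

Since $\varepsilon\sum_xf'(z)\to1$, adding the three parts yields

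$$G(t)=k\Omega t\,\varphi(\Lambda t)\,[I_w+o(1)].\tag{S15}$$

For a fixed $C^1$ rule, Eq. (S3) gives $U=-\varepsilon[m'w(m)]'+o(\varepsilon)$ at interior sites. Lemma S2(3) therefore gives $\Omega\Lambda\to-\gamma_w$.

The same three estimates apply to Eq. (S6), with Eq. (S7) supplying the limiting source. Now $U=0$, so its leading eigenvalue is $-\mathcal C/\langle h_0,h\rangle=O(e^{-c\Omega})$, and $\mathcal E=t[1+o(1)]$. The increments of $f$ sum to one. Hence $g(t)=k\Omega t[I+o(1)]$, which completes the proof of Theorem 1. ∎

### S5. The equilibrium response

When $X_0\sim\rho$, the source is the constant vector $\sigma$. Let $\zeta$ be the affine function with $\zeta(z_i)=-\xi(z_i)/m'(z_i)$ for $i=1,2$. Put $\bar j=\Omega\rho\zeta$ and $r=A\bar j+\Omega\sigma$. Detailed balance and Eq. (S5) give, at interior sites,

$$r=\Omega\rho\,[m\zeta'+R(m'\zeta+\xi)+O(\varepsilon)].\tag{S16}$$

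The leading expression in brackets is Lipschitz and vanishes at both wells. At the two ends, $|r|\le C\Omega^2\rho$ and $\rho$ is exponentially small. Since $\mu\asymp1/\rho$, Eq. (S9) gives $\|r\|\le C\sqrt\Omega$. Also $\|\bar j\|\le C\Omega$.

By Eq. (S1),

$$j_t-\bar j=-e^{tA}\bar j+\int_0^te^{sA}r\,ds.$$

For $t\ge\log^2\Omega$, Lemma S2(1) bounds the norm of the component orthogonal to $h$ by

$$C\Omega e^{-ct/\log\Omega}+C\sqrt\Omega\log\Omega=o(\Omega).$$

Since $\sum_x1/\mu(x)\le C$, the Cauchy–Schwarz inequality shows that this component contributes $o(1)$ to $G$.

The coefficients of $\bar j$ and $r$ along $h$ are at most $C\Omega^2/H\le e^{-c\Omega}$ in absolute value. Because $\gamma_w>0$, we have $\Lambda\le-c/\Omega$, so time integration multiplies them by at most $C\Omega$. The eigenvector $h$ is bounded, and this component also contributes $o(1)$. Therefore

$$G(t)=\sum_x\rho f'\zeta+o(1)=\sum_{i=1}^2\omega_if'(z_i)\zeta(z_i)+o(1).$$

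The limit $t\to\infty$ exists because all eigenvalues of $A$ are negative.

For a finite irreducible chain, $g(\infty)$ is the derivative of the stationary mean, which equals $\operatorname{Cov}_\rho(f,\partial_\theta\log\rho)$. Detailed balance gives

$$\partial_\theta\log\frac{\rho(x)}{\rho(0)}=2\Omega\int_0^z\frac{\xi}{1-m^2}+O(1).$$

The law $\rho$ concentrates at the wells with weights $\omega_1,\omega_2$. Evaluating the covariance completes the proof of Theorem 2. ∎

### S6. The Langevin rules

Suppose that a fixed consistent $C^1$ rule is accurate. At $t=\log^2\Omega$, Theorem 1 gives $I_w=I$ whenever $I\ne0$. By linearity this holds for all $\xi$. Thus $\Psi_w'(s)=1/(1-s^2)$ on $m([z_1,z_*])$, a nondegenerate interval with right endpoint zero. Since $\Psi_w(0)=0$, on this interval

$$F_w(s)=\frac{\operatorname{artanh}s}s,\qquad w(s)=s-\frac{1-s^2}2\,\frac{F_w'(s)}{F_w(s)}=\frac{1+s^2}{2s}-\frac1{2\operatorname{artanh}s}=w_{\rm L}(s).\tag{S17}$$

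Conversely, Eq. (S17) implies $I_w=I$. It also forces $w(0)=0$ and $w'(0)=2/3$. Theorem 1 then gives $G/g=[1+o(1)]\varphi(\Lambda t)$ with $\Lambda\sim-2\kappa^2/(3\Omega)$. Since $\varphi$ is strictly increasing and $\varphi(0)=1$, accuracy holds exactly when $T=o(\Omega)$. This proves Theorem 3.

Because $w_{\rm L}(s)=O(s)$, the windowed rules are uniformly Lipschitz on compact sets and converge uniformly to $w_{\rm L}$. Equation (S15) therefore holds with $I_w=I$.

For $|z-z_*|\le\Omega^{-1/3}+\varepsilon$, we have $|m|\le\Omega^{-1/4}$ and hence $w_\Omega(m)=0$. The second line of Eq. (S3) vanishes throughout the window of Lemma S2(3), which gives $\Omega^2\Lambda\to m'''(z_*)/3$. This proves Theorem 4(a). ∎

### S7. The lower bound for size-dependent rules

Ref. (1) observes that lattice values do not determine the derivatives of a continuous extension. We make this observation quantitative and apply Baire's theorem to obtain switches that do not depend on $\Omega$. Equations (S1)–(S2) hold without consistency.

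*Reduction to a stationary source.* Let $G_{\rm eq}$ and $g_{\rm eq}$ be the gradients for the same $f$ and $\xi$ with $X_0\sim\rho$. Then

$$G_{\rm eq}(t)=\int_0^t\sum_{x,y}f'(z)\,e^{sA}(x,y)\,\sigma(y)\,ds.\tag{S18}$$

For fixed $m\in\mathcal M$ and large $\Omega$, all kernels, sources, and readout increments are nonnegative. On the support of $\xi$, Lemma S1(1) gives $\rho(L)\rho_s=[1+o(1)]\rho$. Hence, uniformly for $t\le T$,

$$\rho(L)G=[1+o(1)]\,G_{\rm eq},\qquad \rho(L)g=[1+o(1)]\,g_{\rm eq}.\tag{S19}$$

Once the lattice meets $\{\xi>0\}$, we have $g_{\rm eq}(t)>0$ for every switch and every $t>0$. For rational $\delta\in(0,1)$ and sufficiently large integers $n$, let $\mathcal F_{\delta,n}$ be the set of $m\in\mathcal M$ such that

$$\left|\frac{G_{\rm eq}(t)}{g_{\rm eq}(t)}-1\right|\le\delta\quad\text{for all }\Omega\ge n\text{ and }\log^2\Omega\le t\le T_\Omega.$$

These sets are closed in $\mathcal M$, because the weights are continuous. By Eq. (S19), their countable union contains every switch with $\limsup\operatorname{err}(T)<1$. It suffices to show that each has empty interior.

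*A perturbation that leaves the chain unchanged.* Fix $m\in\mathcal F_{\delta,n}$ and put

$$\tilde m_\Omega(z)=m(z)+\Omega^{-2}T^{-1/2}\sin(2\pi\Omega z).\tag{S20}$$

The $C^l$ norm of the perturbation is $O(\Omega^{l-2}T^{-1/2})$. Thus $\tilde m_\Omega\to m$ in $C^3$ when $T/\Omega^2\to\infty$, and in $C^\infty$ when $T$ is superpolynomial.

At size $\Omega$, the two switches have the same lattice values. They therefore share $\rho$, $\sigma$, and $g_{\rm eq}$. At every lattice site, the derivative increases by $2\pi\Omega^{-1}T^{-1/2}$. The bounds on the weights imply

$$\tilde\alpha\ge(1+b)\alpha,\qquad \tilde\beta\ge(1+b)\beta,\qquad b=c\,\Omega^{-2}T^{-1/2}.\tag{S21}$$

*Amplification over long times.* Write $\mathrm{Id}+\varepsilon A=K_0+K_1$, where $K_0$ is diagonal and $K_1$ is off-diagonal. Both are nonnegative. The column sums of $K_0+K_1$ are $1+O(\varepsilon)$, and those of $K_1$ are bounded below by a positive constant. Hence the column sums of $K_0+K_1/2$ are at most $1-c_1$ for some $c_1>0$. Expand

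$$\exp\{\Omega s\,(K_0+\lambda K_1-\mathrm{Id})\}=\sum_{i\ge0}\lambda^iW_i(s),\qquad W_i(s)\ge0.$$

Put $a=(1-\delta)/4$ and $N=c_1a\Omega T$. For $s\ge aT$, taking $\lambda=1/2$ gives the entrywise bound

$$\sum_{i<N}W_i(s)\le2^Ne^{-c_1\Omega s}\le(2/e)^N.$$

Taking $\lambda=1+b$ and using Eq. (S21) now gives, entrywise,

$$e^{s\tilde A}\ge(1+b)^N\left[e^{sA}-(2/e)^N\right].$$

Insert this in Eq. (S18) and discard the times $s<aT$:

$$\tilde G_{\rm eq}(T)\ge(1+b)^N\left[G_{\rm eq}(T)-G_{\rm eq}(aT)-C\Omega T(2/e)^N\right].\tag{S22}$$

The exact-gradient formula of Theorem 1 and Eq. (S19) give $g_{\rm eq}(aT)/g_{\rm eq}(T)\to a$ and $g_{\rm eq}(T)\ge e^{-C\Omega}$. Since $N/\Omega\to\infty$, the last term in Eq. (S22) is $o(g_{\rm eq}(T))$. Since $m\in\mathcal F_{\delta,n}$,

$$G_{\rm eq}(T)-G_{\rm eq}(aT)\ge(1-\delta)\,g_{\rm eq}(T)-2g_{\rm eq}(aT)=\left[\frac{1-\delta}2+o(1)\right]g_{\rm eq}(T).$$

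Finally, $b\to0$ and $bN\asymp\sqrt T/\Omega\to\infty$. Thus $\tilde G_{\rm eq}(T)/g_{\rm eq}(T)\to\infty$, and $\tilde m_\Omega\notin\mathcal F_{\delta,n}$ for all large $\Omega$.

Each $\mathcal F_{\delta,n}$ is therefore nowhere dense. Both $\mathcal M$ and $\mathcal M\cap C^\infty$ are open subsets of completely metrizable spaces, so Baire's theorem proves Theorem 4(b). ∎
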